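# Null Space Properties of Matrices with a Single Non-Real Entry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Gribonval proved that the real and complex null space properties of a real matrix coincide. We show that three consequences of their theorem are lost for matrices with entries $0,\pm1$ apart from a single entry equal to $i$. First, $\ell_1$-minimization can recover all vectors on a given support and yet amplify a sparsity defect by $2^{2^{cN}}$, where $N$ is the number of columns. This is optimal up to the constant $c>0$, and it compares with $N^{O(N)}$ when the entry $i$ is absent. Second, deciding the null space property is complete for the universal theory of the reals, whereas it lies in coNP for real rational matrices. Third, vectors with real and imaginary parts in a field $K\subseteq\mathbb R$ suffice to test recovery for all these matrices if and only if $K$ contains every real algebraic number.

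Foucart et Gribonval ont démontré que les propriétés du noyau réelle et complexe d'une matrice réelle coïncident. Nous montrons que trois conséquences de leur théorème disparaissent pour les matrices à coefficients $0,\pm1$, hormis un seul coefficient égal à $i$. La minimisation $\ell_1$, bien qu'exacte sur un support donné, peut amplifier un défaut de parcimonie d'un facteur $2^{2^{cN}}$, ce qui est optimal à la constante $c$ près. Décider la propriété du noyau devient complet pour la théorie universelle des réels. Enfin, un sous-corps de $\mathbb R$ fournit des vecteurs tests pour toutes ces matrices si et seulement s'il contient tous les nombres algébriques réels.

---

Let $A$ be a complex $m\times N$ matrix. We say that $\mathbf x\in\mathbb C^N$ is *recovered* if it is the only solution of

$$(\mathrm P_1)\qquad \underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to } A\mathbf z=A\mathbf x .$$

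For an index set $S$ with complement $\overline S$, recovery is governed by the constant

$$\rho(A,S):=\sup_{\mathbf u\in\ker_{\mathbb C}A\setminus\{0\}}\frac{\|\mathbf u_S\|_1}{\|\mathbf u_{\overline S}\|_1}.$$

All vectors supported on $S$ are recovered exactly when $\rho(A,S)<1$, see [3, Chapter 4]. This is the *null space property* on $S$. The property *of order $s$* asks for it on every set of size $s$. To measure stability, let $\Gamma(A,S)$ be the least constant such that

$$\|\mathbf x-\mathbf x^\sharp\|_1\le\Gamma(A,S)\,\|\mathbf x_{\overline S}\|_1$$

for every $\mathbf x\in\mathbb C^N$ and every solution $\mathbf x^\sharp$ of $(\mathrm P_1)$. When $\rho=\rho(A,S)<1$, it is known [2, 3] that

$$\Gamma(A,S)\le 2\,\frac{1+\rho}{1-\rho}.\tag{1}$$

Foucart and Gribonval [2] proved that, if $A$ is real, the inequalities $\|\mathbf u_S\|_1<\|\mathbf u_{\overline S}\|_1$ and $\|\mathbf u_S\|_1\le\rho\|\mathbf u_{\overline S}\|_1$, $0<\rho<1$, each pass from real to complex nonzero null vectors. Lai and Liu [5] extended the equivalence to jointly sparse vectors and to $\ell_q$-minimization, still for real matrices. The theorem of [2] makes the complex problem polyhedral, with three consequences.

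*Stability is at worst singly exponential.* If $A$ has entries $0,\pm1$ and $\rho(A,S)<1$, then

$$\Gamma(A,S)\le 2N^{1+N/2}.\tag{2}$$

Indeed, the supremum is attained at a vertex of the unit $\ell_1$-ball of $\ker_{\mathbb R}A$, hence at a null vector of minimal support. By Cramer's rule and Hadamard's inequality, this vector can be scaled to have integer entries bounded by $N^{N/2}$. Then $\|\mathbf u_{\overline S}\|_1-\|\mathbf u_S\|_1\ge1$, and (1) gives (2).

*Failure has short certificates.* For real rational matrices, the null space property lies in coNP: one guesses a support and a sign pattern, and solves a linear program. Tillmann and Pfetsch [9] showed that computing the real null space constant of a given order is NP-hard.

*Finitely many tests suffice.* If all $s$-sparse vectors with entries $0,\pm1$ are recovered, then so are all complex $s$-sparse vectors. Indeed, if a real null vector $\mathbf u$ violates the property on $S$, then $\operatorname{sgn}(\mathbf u_S)$ is not recovered.

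For a non-real matrix, the literal equivalence fails for a trivial reason, since the real null space may be $\{0\}$. One could still hope to keep these consequences, for instance by passing to an auxiliary real matrix. We show that one entry is enough to destroy them. Call a matrix *almost real* if one of its entries equals $i$ and all the others are $0$ or $\pm1$.

**Theorem 1.** There is an absolute constant $C$ with the following properties.

(a) If $A$ is almost real with $N$ columns and $\rho(A,S)<1$, then $\Gamma(A,S)\le2^{2^{CN}}$.

(b) For every $n\ge1$, there are an almost real matrix $A$ with $N\le Cn$ columns and a set $S$ such that all complex vectors supported on $S$ are recovered, all real null vectors satisfy $\|\mathbf u_S\|_1\le\frac12\|\mathbf u_{\overline S}\|_1$, and yet, for some $\mathbf x\in\mathbb C^N$, the problem $(\mathrm P_1)$ has a unique solution $\mathbf x^\sharp$ with

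$$\|\mathbf x\|_1=1,\qquad \|\mathbf x_{\overline S}\|_1\le2^{-2^n},\qquad\|\mathbf x-\mathbf x^\sharp\|_1\ge1 .$$

If $N\le Cn^2$ is allowed, one can also arrange that all complex $|S|$-sparse vectors are recovered.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability over $\mathbb R$ of integer polynomial equations and inequalities, and that $\forall\mathbb R$ consists of their complements. The class $\exists\mathbb R$ contains NP and is believed to be larger, see [8].

**Theorem 2.** For almost real matrices, deciding the null space property on a given set, or of a given order, is $\forall\mathbb R$-complete. Both problems remain hard on instances where $\rho(A,S)$, respectively $\max_{|S|=s}\rho(A,S)$, differs from $1$. Deciding the stable property $\rho(A,S)\le1/2$ is also $\forall\mathbb R$-complete.

Thus, unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time procedure can replace an almost real instance by an equivalent real rational one, even if it may change the dimensions and the support.

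**Theorem 3.** For a subfield $K$ of $\mathbb R$, the following are equivalent:

(i) for every almost real matrix and every $s$, if all $s$-sparse vectors with entries in $K+iK$ are recovered, then all complex $s$-sparse vectors are recovered;

(ii) $K$ contains every real algebraic number.

The argument of [2] compares perimeters of sums of segments $[-p,p]$ in the plane. Our starting point is that the equality case of such a comparison says that certain points lie on certain segments. Encoding arithmetic by incidences of this kind is the classical idea of von Staudt, which underlies Mnëv's universality theorem [7]. Repeated squaring is likewise a standard source of doubly exponential numbers, see [4, Example 13], and Theorem 3 is in the spirit of [1, Theorem 2]. Our task is to carry out these ideas within the $\ell_1$-norm of a single null vector, using the number $i$ only once.

By a *system*, we mean a finite list of equations in unknowns $\xi_1,\dots,\xi_n\in[-1,1]$. Each equation is either a product $\xi_j\xi_k=\xi_\ell$ or a linear equation $c_0+c_1\xi_1+\dots+c_n\xi_n=0$ with integer coefficients of modulus at most $8$.

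To a system we attach two lists of linear forms, called *heads* and *tails*, in complex variables $e,f,z_1,\dots,z_n,w_1,\dots,w_n$. Consider the pairs of forms $(p,q)$ given by

$$(e,z_j),\quad(f,w_j),\quad(e+f,\,z_j+w_j)\qquad\text{for }1\le j\le n,$$

$$(e+w_j,\ z_k+w_\ell)\qquad\text{for each equation }\xi_j\xi_k=\xi_\ell .$$

Each pair supplies the head $2p$ and the two tails $p\pm q$. Each linear equation supplies the tail $L=c_0e+\sum_jc_jz_j$. Unless otherwise stated, forms are evaluated at points where $f=ie$. The sum of the moduli of the tails minus the sum of the moduli of the heads is

$$D=\sum_{(p,q)}\delta(p,q)+\sum_L|L|,\qquad\text{where }\ \delta(p,q):=|p+q|+|p-q|-2|p| .$$

**Lemma 4.** One always has $D\ge0$. Equality holds if and only if all variables vanish, or $e\neq0$ and $z_j=e\xi_j$, $w_j=ie\xi_j$, $1\le j\le n$, for some solution $\boldsymbol\xi$ of the system.

*Proof.* By the triangle inequality, $\delta(p,q)\ge0$, with equality exactly when $q$ lies on the segment $[-p,p]$. If $D=0$ and $e=0$, this forces $z_j=w_j=0$. If $e\ne0$, we may assume that $e=1$ and $f=i$. The three pairs indexed by $j$ contribute zero exactly when $z_j=\xi_j$ and $w_j=i\xi_j$ for some $\xi_j\in[-1,1]$. The pair attached to a product then contributes zero exactly when $\xi_k+i\xi_\ell$ lies on $[-(1+i\xi_j),1+i\xi_j]$, that is, when $\xi_\ell=\xi_j\xi_k$. Finally, $L=0$ is the corresponding linear equation. □

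To break the tie $D=0$, we will sometimes append an *extra block*. Given an even integer $r\ge2$, introduce new variables $d_0,\dots,d_{r-1}$ and write $d_r:=e$. The block has four heads, all equal to $2e$. Its tails are $d_k\pm d_{k-1}$ for $1\le k\le r$, together with

$$U:=4e-d_0-2(d_2+d_4+\dots+d_r),\qquad V:=4f-2(d_1+d_3+\dots+d_{r-1}).$$

Let $G$ be the sum of the moduli of these tails, minus $8|e|$.

**Lemma 5.** There is a number $0<t_r\le2^{-2^r}$ such that, for every $e$, the minimum of $G$ over $d_0,\dots,d_{r-1}$ equals $-2t_r|e|$.

*Proof.* Set $t_0:=1/2$ and $t_k:=1-\sqrt{1-t_{k-1}^2}$, so that $0<t_k\le t_{k-1}^2$. The case $e=0$ is clear, so assume that $e=1$. Let $b_k:=1$ for even $k$ and $b_k:=i$ for odd $k$, and put $\lambda_k:=\operatorname{Re}(\overline{b_k}d_k)$. The numbers $\eta_k^\pm:=(1-t_k)b_k\pm t_{k-1}b_{k-1}$ have modulus $1$. Adding the two inequalities $|d_k\pm d_{k-1}|\ge\operatorname{Re}\big(\overline{\eta_k^\pm}(d_k\pm d_{k-1})\big)$ gives

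$$|d_k+d_{k-1}|+|d_k-d_{k-1}|\ge2(1-t_k)\lambda_k+2t_{k-1}\lambda_{k-1}.$$

Since $\lambda_r=1$, the right-hand sides add up to $\lambda_0+2\sum_{k=1}^r\lambda_k-2t_r$. Moreover,

$$|U|+|V|\ge\operatorname{Re}U+\operatorname{Im}V=8-\lambda_0-2\sum_{k=1}^r\lambda_k .$$

Hence $G\ge-2t_r$.

For equality, take $d_k=\lambda_kb_k$ with $\lambda_r=1$ and $\lambda_{k-1}=\lambda_kt_{k-1}/(1-t_k)$. Then $d_k\pm d_{k-1}$ is a positive multiple of $\eta_k^\pm$. Since $0<\lambda_{k-1}\le\lambda_k/\sqrt3$, both $U$ and $V/i$ are positive. All the inequalities above are therefore equalities. □

We now turn the forms into a matrix. Let $s$ be the number of heads. Write $F:=D+G$ if the extra block is present and $F:=D$ otherwise.

**Lemma 6.** For every integer $M\ge18$, one can construct an almost real matrix $A$, in time polynomial in $M$ and in the size of the lists, whose null vectors $\mathbf u$ correspond linearly and bijectively to the values of the variables with $f=ie$. On a set $S$ of size $s$, the entries of $\mathbf u$ are the values of the heads. On $\overline S$, they consist of $M$ copies of $g/M$ for each tail $g$. In particular,

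$$\|\mathbf u_{\overline S}\|_1-\|\mathbf u_S\|_1=F.\tag{3}$$

If $M=128s$, then moreover $\rho(A,T)<1$ for every set $T\ne S$ of size $s$.

*Proof.* For the moment, regard $f$ as independent of $e$. Twice each variable is the sum or the difference of two tails: use $e\pm z_1$ for $e$, $f\pm w_1$ for $f$, $e\pm z_j$ for $z_j$, $f\pm w_j$ for $w_j$, and $d_k\pm d_{k-1}$ for $d_{k-1}$. No tail is used for more than two variables. Substituting these expressions into $2g$, for each tail $g$, gives a linear relation among the tails with integer coefficients of modulus at most $2+2\cdot8=18$. A list of numbers satisfies all these relations if and only if it is the list of values of the tails at some point, and this point is unique.

The rows of $A$ are of four kinds.

- Some rows equate the $M$ coordinates belonging to each tail.
- Some rows impose the relations just found. A coefficient $c$ is realized by placing $\operatorname{sgn}(c)$ on $|c|\le M$ of the equal coordinates.
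- Each head is the sum of two tails, so one row equates its coordinate with the sum of $2M$ coordinates in $\overline S$.
- One last row reads $iu_a-u_b=0$, where $a$ and $b$ index heads equal to $2e$ and $2f$.

The matrix is almost real and has the required null space. Redundant rows may be discarded.

Now let $M=128s$ and let $\mathbf u$ be a nonzero null vector. Put $F^+:=\max(F,0)$ and $R:=8|e|+2F^+$. Lemmas 4 and 5 give

$$0\le D\le F+\tfrac18|e| .\tag{4}$$

From $\delta(p,q)\ge2|q|-2|p|$ we obtain $|z_j|,|w_j|\le|e|+D/2$. Thus every tail of the system has modulus at most $4|e|+3D/2\le R$. Every tail of the extra block has modulus at most $G+8|e|\le R$. In particular, $R>0$.

Next, since $\delta$ is $2$-Lipschitz in its second argument,

$$D\ge\delta(f,w_j)\ge\delta(f,-e)-2|e+w_j|=(2\sqrt2-2)|e|-2|e+w_j| .$$

So every head has modulus at least $\frac45|e|-D\ge\frac23|e|-F$.

If $T\ne S$ has size $s$, then $S\setminus T$ is nonempty, and therefore

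$$
\begin{aligned}
\|\mathbf u_{\overline T}\|_1-\|\mathbf u_T\|_1
&=F+2\|\mathbf u_{S\setminus T}\|_1-2\|\mathbf u_{T\setminus S}\|_1\\
&\ge F+\tfrac12\big(\tfrac23|e|-F\big)-\frac{2sR}{M}
=\frac F2+\frac{|e|}3-\frac R{64}.
\end{aligned}
$$

By (4), $F\ge F^+-|e|/8$. The last expression is thus at least $F^+/2+|e|/4-R/64\ge R/64>0$. □

A constant $\rho(A,S)$ close to $1$ only makes the upper bound (1) poor. The next lemma shows that the minimizer really is far away when the coordinates outside $S$ are duplicated.

**Lemma 7.** Suppose that $0<\rho:=\rho(A,S)<1$, and that $\overline S$ splits into pairs on each of which every null vector has two equal entries. Set $t:=\sqrt{1-\rho^2}/\rho$. Then there is a vector $\mathbf x$ for which $(\mathrm P_1)$ has a unique solution $\mathbf x^\sharp$, with

$$\|\mathbf x_S\|_1=\rho,\qquad\|\mathbf x_{\overline S}\|_1=t,\qquad\|\mathbf x-\mathbf x^\sharp\|_1=1+\rho .$$

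*Proof.* Choose a null vector $\mathbf v$ with $\|\mathbf v_S\|_1=\rho$ and $\|\mathbf v_{\overline S}\|_1=1$. For $j\in S$, choose $\sigma_j$ of modulus $1$ with $\overline{\sigma_j}v_j=|v_j|$. As $\mathbf h$ ranges over $\ker A$, the map $\mathbf h_{\overline S}\mapsto\sum_{j\in S}\overline{\sigma_j}h_j$ is a well-defined linear functional of norm at most $\rho$. The Hahn–Banach theorem yields numbers $|\eta_j|\le\rho$ such that

$$\sum_{j\in S}\overline{\sigma_j}h_j=\sum_{j\in\overline S}\overline{\eta_j}h_j\qquad\text{for all }\mathbf h\in\ker A .$$

After averaging, we may assume that $\eta_j$ is constant on each pair. Taking $\mathbf h=\mathbf v$ shows that $\overline{\eta_j}v_j=\rho|v_j|$ for all $j\in\overline S$.

Let $\varepsilon_j=\pm1$ take opposite values within each pair, and define

$$\theta_j:=-\sigma_j,\quad x_j^\sharp:=0\quad(j\in S),\qquad\theta_j:=(1+it\varepsilon_j)\eta_j,\quad x_j^\sharp:=(1+it\varepsilon_j)v_j\quad(j\in\overline S).$$

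The terms containing $\varepsilon_j$ cancel in pairs, so $\boldsymbol\theta$ is orthogonal to $\ker A$. Since $|1\pm it|=1/\rho$, we also have $\|\boldsymbol\theta\|_\infty\le1$ and $\overline{\theta_j}x_j^\sharp=|x_j^\sharp|$ for all $j$. Therefore

$$\|\mathbf x^\sharp+\mathbf h\|_1\ge\operatorname{Re}\sum_j\overline{\theta_j}(x^\sharp_j+h_j)=\|\mathbf x^\sharp\|_1\qquad\text{for all }\mathbf h\in\ker A .$$

In case of equality, both $x_j^\sharp$ and $x^\sharp_j+h_j$ lie in $\mathbb R\theta_j$ for every $j$. On a pair $\{j,j'\}$ this gives $h_j=h_{j'}\in\mathbb R\theta_j\cap\mathbb R\theta_{j'}=\{0\}$. So $\mathbf h_{\overline S}=0$, and hence $\mathbf h=0$. The vector $\mathbf x:=\mathbf x^\sharp-\mathbf v$ has the stated properties. □

*Proof of Theorem 1.* For (a), we use the following case of a bound of Jeronimo, Perrucci, and Tsigaridas [4, Theorem 1]. Let a compact subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $\kappa$ polynomial equations and non-strict inequalities of degree at most $2$ with coefficients $0,\pm1$. Then the minimum over this set of another such polynomial is either zero or of modulus at least

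$$\big(2^{4+\nu/2}(2\nu+2\kappa)\big)^{-\nu4^\nu}.$$

We may assume that $A$ has at most $N$ rows and a nontrivial null space. Take as variables the real and imaginary parts of $\mathbf u$ and real numbers $\mu_1,\dots,\mu_N$. Impose $A\mathbf u=0$, $\mu_j^2=|u_j|^2$, $\mu_j\ge0$, and $\sum_j\mu_j=1$, so that $\nu=3N$ and $\kappa\le4N+1$. Minimizing $\sum_{j\in\overline S}\mu_j-\sum_{j\in S}\mu_j$ shows that, for an absolute integer $C_0$ and $\rho=\rho(A,S)<1$,

$$\frac{1-\rho}{1+\rho}=\min_{A\mathbf u=0,\ \|\mathbf u\|_1=1}\big(\|\mathbf u_{\overline S}\|_1-\|\mathbf u_S\|_1\big)\ge2^{-2^{C_0N}}.\tag{5}$$

Together with (1), this proves (a).

For (b), consider the system

$$2\xi_1-1=0,\qquad\xi_j\xi_j=\xi_{j+1}\quad(1\le j\le n+2),\qquad\xi_{n+3}=0,$$

without the extra block. It has $O(n)$ heads and tails. Apply Lemma 6 with $M=18$, which gives $N=O(n)$, or with $M=128s$, which gives $N=O(n^2)$. The system has no solution, so $\rho:=\rho(A,S)<1$ by Lemma 4 and (3). For the second choice of $M$, the null space property of order $s$ holds as well.

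For a real null vector, both $2e$ and $2ie$ are real, so $e=f=0$. The only heads that can be nonzero are then $2w_1,\dots,2w_{n+2}$. The pair producing $2w_j$ contributes at least $2|w_j|$ to $\|\mathbf u_{\overline S}\|_1$, and the pair $(f,w_j)$ contributes another $2|w_j|$. Hence $\|\mathbf u_S\|_1\le\frac12\|\mathbf u_{\overline S}\|_1$.

Now take $e=1$, $z_j=2^{-2^{j-1}}$, and $w_j=iz_j$. Only the last equation contributes to $D$, so $D=2^{-2^{n+2}}$. Since $\|\mathbf u_{\overline S}\|_1\ge\|\mathbf u_S\|_1\ge2$, we obtain

$$1-\rho^2\le2(1-\rho)\le2^{-2^{n+2}}.$$

As $M$ is even, Lemma 7 applies, and

$$t\le t/\rho\le2\cdot2^{-2^{n+1}}\le2^{-2^n}.$$

Dividing the vector $\mathbf x$ of that lemma by its norm $\rho+t$, which lies between $\rho$ and $1+\rho$, completes the proof. □

*Proof of Theorem 2.* Each of the three properties fails exactly when an existential sentence of polynomial size is true. One uses the variables $\mathbf u$ and $\mu_j$ above and, for the property of order $s$, variables in $\{0,1\}$ that select the support. So the three problems lie in $\forall\mathbb R$.

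Abrahamsen, Adamaszek, and Miltzow [1, Theorem 7] proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$, and $XY=1$ have a common solution with all unknowns in $[1/2,2]$. Such an instance becomes a system in our sense after each unknown is halved. The range $\xi\in[1/4,1]$ is expressed by $8\xi-3\xi'-5=0$ with a new unknown $\xi'$. An equation $XY=1$ becomes $\xi_j\xi_k=\xi_\ell$ and $4\xi_\ell-1=0$ with a new unknown $\xi_\ell$. Thus the solvability of systems is $\exists\mathbb R$-hard.

Given a system, let $N_0$ be the number of columns produced by Lemma 6 with $M=18$ and no extra block. Put $\epsilon:=2^{-2^{C_0N_0}}$, and let $r$ be the least even integer exceeding $C_0N_0$, so that $t_r<\epsilon$. Append the extra block with this $r$, and let $A$ and $S$ be given by Lemma 6 with $M=128s$. This construction takes polynomial time.

If the system is solvable, Lemmas 4 and 5 provide a point with $e=1$ and $F=-2t_r<0$. Hence $\rho(A,S)>1$.

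If it is not solvable, then Lemma 4 and (5), applied to the matrix with $N_0$ columns, give $D\ge2\epsilon|e|$. So $F\ge2(\epsilon-t_r)|e|>0$ when $e\ne0$. When $e=0$, both $D$ and $G$ are nonnegative, and they vanish together only if all variables do. Hence $\rho(A,S)<1$, and the null space property of order $s$ follows from Lemma 6.

This proves the first two assertions. For the last one, adjoin a copy of each coordinate in $\overline S$, using one new row per copy. This keeps the matrix almost real and halves $\rho(A,S)$. □

*Proof of Theorem 3.* The $s$-sparse vectors that are not recovered form a semialgebraic subset of $\mathbb R^{2N}$ defined over $\mathbb Q$. If this set is nonempty, the Tarski–Seidenberg principle shows that it contains a point with real algebraic coordinates. So (ii) implies (i).

Conversely, let $\alpha\notin K$ be a real algebraic number. After subtracting an integer, we may assume that $0<\alpha<1$. We first build a solvable system all of whose solutions have $\xi_1=\alpha$.

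Any dyadic rational in $[-1,1]$ can be imposed on an unknown by equations of the forms $\xi=0$, $\xi=1$, $2\xi'=\xi$, $2\xi'=\xi+1$, and $\xi'=-\xi$. Choose a nonzero polynomial $P$ vanishing at $\alpha$, with dyadic coefficients in $[-1,1]$. Choose also dyadic numbers $\beta,\gamma$ such that $[\beta-\gamma,\beta+\gamma]\subseteq[0,1]$ contains $\alpha$ and no other root of $P$. Products and linear equations then express $P(\xi_1)=0$ and $\xi_1=\beta+\gamma\xi'$, with $\xi'\in[-1,1]$ a new unknown. We include an equation $\xi_1\xi_1=\xi_2$, so that $2(e+w_1)$ is a head.

Apply Lemma 6 with $M=128s$ and no extra block. By Lemma 4, $\rho(A,S)=1$, so some $s$-sparse vector is not recovered. Let $\mathbf x$ be any such vector, supported on a set $T$ of size $s$. Choose a nonzero null vector $\mathbf u$ with $\|\mathbf x-\mathbf u\|_1\le\|\mathbf x\|_1$. Then

$$\|\mathbf u_{\overline T}\|_1\le\|\mathbf x\|_1-\|\mathbf x-\mathbf u_T\|_1\le\|\mathbf u_T\|_1 .$$

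Lemmas 4 and 6 force $T=S$, $D=0$, and equality throughout. Thus $|x_j|=|u_j|+|x_j-u_j|$ for $j\in S$, so that $x_j$ is a positive multiple of $u_j$ whenever $u_j\neq0$.

Two of the heads have the values $2e\ne0$ and $2e(1+i\alpha)$. The quotient of the corresponding entries of $\mathbf x$ is therefore a positive multiple of $1+i\alpha$. If both entries were in the field $K+iK$, then $\alpha$ would belong to $K$. So all $s$-sparse vectors with entries in $K+iK$ are recovered, and (i) fails. □

**Remark.** Lemma 7 also limits what can be added to the theorem of [2] for real matrices: equal null space constants do not imply comparable reconstruction errors. For $0<\rho<1$, take $S=\{1\}$ and

$$A=\begin{bmatrix}1&-\rho&-\rho\\0&1&-1\end{bmatrix},\qquad\ker A=\operatorname{span}\{(2\rho,1,1)\}.$$

For real $\mathbf x$, any real minimizer of $\lambda\mapsto|x_1+2\rho\lambda|+|x_2+\lambda|+|x_3+\lambda|$ satisfies $|\lambda|\le\max(|x_2|,|x_3|)$. Real $\ell_1$-minimization therefore has error at most $4\|\mathbf x_{\overline S}\|_1$. For complex $\mathbf x$, treating the real and imaginary parts by two linear programs, an option pointed out in [2], gives error at most $4\sqrt2\,\|\mathbf x_{\overline S}\|_1$. In contrast, Lemma 7 yields

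$$\Gamma(A,S)\ge\rho\sqrt{\frac{1+\rho}{1-\rho}},$$

which is unbounded as $\rho\to1$. The same square root is familiar from the robustness of the geometric median [6].

**Remark.** Theorem 2 concerns exact thresholds, and we make no claim of $\forall\mathbb R$-hardness for approximating $\rho(A,S)$. Theorem 1 determines the worst growth of $\log\log\Gamma$ on a fixed support up to a constant factor. Under the null space property of order $s$, it places this growth between constant multiples of $\sqrt N$ and $N$, and we leave the exact order open.
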